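# Polylogarithmic Latent Contexts Enable Minimax-Optimal Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can learn online by carrying an algorithm's state in a latent context token. The known construction stores one weight per expert, so the token's width grows linearly with the number $n$ of options. We ask how much state is necessary when the learner sees only the reward of the option it chose. Against any reward sequence fixed in advance, we show that $\mathrm{polylog}(nT)$ bits suffice for regret $\widetilde O(\sqrt{nT})$ over $T$ rounds. Up to logarithmic factors, this is the minimax rate for adversarial bandits with unlimited memory. To our knowledge, the best previous bound with polylogarithmic memory was $\widetilde O(nT^{2/3})$. The guarantee holds with high probability and extends, again at the minimax rate, to comparators that switch arms. A constant-depth transformer with one latent token of polylogarithmic width runs the algorithm exactly. In contrast, if rewards may react to past actions, every learner with $s$ bits of state has regret $\Omega(\min\{T,n\sqrt{T/s}\})$. The state needed for minimax bandit learning is therefore polylogarithmic in oblivious environments and nearly linear in adaptive ones.

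## 1 Introduction

An agent that adapts over a long interaction must summarize its experience. Anand et al. (2026) showed that a transformer can keep such a summary in continuous latent tokens. Their construction for weighted majority places all $n$ expert log-weights in one token, at the price of embedding dimension $\Theta(n)$. It also observes every expert in every round. Both requirements are restrictive for an interactive agent, which may have far more candidate strategies than latent coordinates, and which receives feedback only on the strategy it tried.

This leads to a basic question: *How large must a persistent state be for optimal learning from one's own actions?*

With full feedback, compression has a known cost. A learner with $s\le n$ bits has regret $\Omega(\sqrt{nT/s})$ for $T\ge n$ (Shamir, 2014; see also Srinivas et al., 2022), and Peng and Rubinstein (2023) match this up to logarithms. With bandit feedback, regret $\Omega(\sqrt{nT})$ is unavoidable even with unlimited memory (Auer et al., 2002), so compression could be free.

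Existing small-memory algorithms do not show this. They monitor a pool of candidate arms, and a bandit learner must play an arm to monitor it. Braverman et al. (2026) reach $\widetilde O(\sqrt{nT})$ with a second, free observation per round, or when the best arm's losses come in random order. For the general bandit problem their bound is $\widetilde O(nT^{2/3})$. We close this gap.

| Algorithm | Observations per round | Memory | Regret, up to logarithms |
|---|---|---|---|
| Exp3 (Auer et al., 2002) | 1 | $n$ numbers | $\sqrt{nT}$ |
| Peng and Rubinstein (2023) | full feedback | polylog | $\sqrt{nT}$ |
| Braverman et al. (2026) | 2 | polylog | $\sqrt{nT}$ |
| Braverman et al. (2026) | 1 | polylog | $nT^{2/3}$ |
| **Theorem 3.1** | **1** | **polylog** | $\sqrt{nT}$ |

### 1.1 Contributions

- We give a bandit algorithm with polylogarithmic memory and regret $\widetilde O(\sqrt{knT})$ against every arm sequence with at most $k$ constant segments (Theorem 3.1). This also determines, up to logarithms, how regret depends jointly on memory and on the number of observations per round (Corollary 3.2).
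- We implement the algorithm exactly in a constant-depth transformer of polylogarithmic width with one latent token (Theorem 3.3).
- We prove that adaptive environments force nearly linear memory for the same regret (Theorem 4.1).

## 2 Preliminaries

**Basic notation.** We write $[n]=\{1,\dots,n\}$ and let $\mathbf e_a$ be the point mass on $a$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides powers of $\log(nT/\delta)$, where $\delta\in(0,1)$ is the failure probability.

**Latent context as learner state.** An *$s$-bit learner* has a state $z_t\in\{0,1\}^s$, with $z_1$ fixed. In round $t$ it draws fresh randomness $\omega_t$, plays $a_t=G_t(z_t,\omega_t)$, observes a reward $y_t$, and sets $z_{t+1}=U_t(z_t,\omega_t,y_t)$. Past randomness is available only if it was stored in the state.

**Transformer architecture.** We use the model of Anand et al. (2026), without LayerNorm as in their constructions. Each layer adds causal softmax attention and then a ReLU MLP to the residual stream. A latent token $\mathbf c$, initially zero, is the only link between rounds. At the end of a round it becomes $\mathbf c+\mathbf W_{\rm ctx}\mathbf h$, where $\mathbf h$ is the output at the last position.

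## 3 Recovering the Minimax Bandit Rate

### 3.1 Problem Formulation

**Problem setting.** There are $n\ge2$ arms. An *oblivious* environment fixes arbitrary reward vectors $r_1,\dots,r_T\in[0,1]^n$ before play begins. The learner observes only $y_t=r_t(a_t)$. Its regret is
$$\mathrm{Reg}_k=\max_{a_1^\star,\dots,a_T^\star}\ \sum_{t=1}^T\big(r_t(a_t^\star)-r_t(a_t)\big),$$
where the maximum is over sequences with at most $k$ constant segments. The usual regret is $\mathrm{Reg}_1$.

We assume $T\ge kn$, since otherwise $\sqrt{knT}$ exceeds the trivial bound $T$. Concatenating $k$ independent hard instances of Auer et al. (2002) shows that every learner has expected regret $\Omega(\sqrt{knT})$ in some environment.

**Parameters.** For a sufficiently large absolute constant $C_0$, let
$$\iota=\Big\lceil C_0\ln\frac{nT}{\delta}\Big\rceil,\quad q=\sqrt{\frac{k}{nT}},\quad m=3\iota^3,\quad b=m+2,\quad \alpha=\frac1{2m\iota},\quad K=\frac\iota\alpha=6\iota^5.$$
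In particular, $\iota\ge\max\{8,\,2+2\ln T\}$, $2^\iota>T$ and $nq\le1$.

### 3.2 The Ratchet

The basic component, which we call a *ratchet*, searches for arms that beat a given reference strategy. It works in blocks of $b$ rounds, called the *cells* of the block. It stores an integer *bar* $B$, initially zero, and a pool of *tickets*, initially empty.

Each ticket has an arm, an integer *score*, and an *age*, which is 1 in the block where the ticket is created. Its *profit* is its current score minus its initial score. Its *peak* is its largest profit so far, including the initial value zero. Several tickets may have the same arm.

> **Algorithm 1: One block of a ratchet**
>
> 1. **Create.** Independently for each arm, with probability $q$, create a ticket for that arm with score $B$. If the pool would exceed $m$ tickets, discard all the new ones. We call this an *overflow*.
> 2. **Assign.** Let $W$ be the set of arms in the pool, and let the symbol $0$ denote the reference. Choose a uniformly random injection from $W\cup\{0\}$ to the cells.
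> 3. **Play.** Play each arm of $W$ in its cell, and follow the reference in all other cells. For each $a\in W\cup\{0\}$, record a random bit $X(a)$ whose mean is the reward observed in its cell.
> 4. **Score.** For each $a\in W$, add the *gain* $g(a)=X(a)-X(0)$ to the score of every ticket for $a$.
> 5. **Raise.** *Call* each ticket independently with probability $1/(\iota\cdot\text{age})$. Replace $B$ by the maximum of $B$ and the scores of the called tickets.
> 6. **Evict.** Remove every ticket whose score is at most $B$, and increase the remaining ages by one.

Steps 1–2 *open* the block, and steps 4–6 *close* it. A called ticket is always evicted. While a block is open, ticket $i$ has weight
$$w_i=\frac{\big|\{\ell\in\{0,\dots,\iota-1\}:\ \mathrm{peak}_i<2^\ell\}\big|}{m\iota}.\tag{1}$$
Thus a ticket holds $\iota$ equal shares and gives up share $\ell$ when its profit first reaches $2^\ell$. The weights sum to at most one.

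### 3.3 The Ladder Algorithm

The full learner stacks $K$ ratchets. Each level turns its reference into a new distribution over arms, which serves as the next level's reference. Let $p_1,\dots,p_K$ be the probability vector with $p_{j-1}=(1-\alpha)p_j$.

> **Algorithm 2: Round $t$ of the ladder**
>
> 1. Every level without an open block opens one.
> 2. Put $\sigma_{0,t}=\mathbf e_1$. For $j\in[K]$, summing over the tickets of level $j$, put
> $$\sigma_{j,t}=\sum_i w_i\,\mathbf e_{\mathrm{arm}(i)}+\Big(1-\sum_iw_i\Big)\sigma_{j-1,t}.$$
> 3. Independently draw an *owner* $J_t$ with $\Pr(J_t=j)=p_j$.
> 4. Level $J_t$ plays the next cell of its block. Following the reference means playing a fresh sample from $\sigma_{J_t-1,t}$. If this was the last cell, the level closes its block.

Only the owner uses the round's feedback. The distributions $\sigma_{j,t}$ are represented implicitly by the pools.

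**Theorem 3.1 (Minimax regret with polylogarithmic state).** *The ladder is an $O(\iota^9)$-bit learner. In every oblivious environment, with probability at least $1-\delta$,*
$$\mathrm{Reg}_k=O\big(\iota^{12}\sqrt{knT}\big).$$

Taking $\delta=1/T$ gives the same rate in expectation.

**Proof sketch.** There are four ingredients. The full proof is in Appendices C and D.

**The pool stays small.** A call evicts every ticket with a lower score. A large group of tickets of similar age can persist only if none of its top scorers is called, which is unlikely (Lemma C.1).

**Monitoring is cheap.** The bar never falls, so a ticket leaves as soon as its profit is nonpositive. Each ticket loses at most one unit against the reference, however long it stays (Lemma C.2).

**A better arm produces profit.** Suppose an arm's cumulative gain outruns the bar by $Y$. Then there are $Y$ blocks in which a new ticket for it would survive. Tickets that are never called do not affect the bar, so we can reveal them after these blocks are determined. One of the blocks is likely to receive a ticket once $Y\gg1/q$ (Lemma C.3).

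**Small improvements compound.** Consequently $\sigma_j$ removes an $\alpha$ fraction of the regret of $\sigma_{j-1}$, up to an error $\widetilde O(\sqrt{knT})/p_j$. Low levels may have poor references, but they own few rounds. The rates $p_j$ grow exactly as fast as the regret shrinks, so each level costs $\widetilde O(\sqrt{knT})$.

**Corollary 3.2 (Memory, observations and regret).** *Suppose the learner may observe $\kappa\in[n]$ arms per round, including the one it plays, and has $s\ge C\iota^9$ bits for a large absolute constant $C$. In oblivious environments it can achieve, with probability at least $1-\delta$,*
$$\mathrm{Reg}_1=\widetilde O\Big(\sqrt{nT/\min\{\kappa,s\}}\Big).$$

This is optimal up to logarithms. For $T\ge n$, worst-case expected regret is $\Omega(\sqrt{nT/\kappa})$ with unlimited memory (Seldin et al., 2014), and $\Omega(\sqrt{nT/s})$ with full feedback and $s\le n$ (Shamir, 2014).

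### 3.4 Transformer Construction for the Ladder Algorithm

**Input structure.** Take binary rewards, and encode a round by five tokens:
$$\langle z_t\rangle\ \langle\omega_t\rangle\ \langle p?\rangle\ \langle y_t\rangle\ \langle w?\rangle.$$
The first is the latent token. The second is a fresh random vector whose distribution does not depend on the history. The action is read at $\langle p?\rangle$, and the latent write is taken from $\langle w?\rangle$.

**Theorem 3.3 (One narrow latent token).** *For all $n,k,T,\delta$ as above, there is a causal transformer with $O(1)$ layers, two nonzero attention heads, and embedding dimension and MLP width $\mathrm{poly}(\iota)$, whose actions have exactly the law of Algorithm 2. Its weights are finite, and its latent token holds $O(\iota^8)$ integers of $O(\iota)$ bits each.*

**Proof sketch.** Uniform attention copies the state, the random vector and the reward to the query positions. A round then consists of a fixed number of parallel sums, comparisons and lookups on short lists of integers. ReLU layers compute each of these exactly in constant depth. The full proof is in Appendix E.

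## 4 Limits in Adaptive Environments

**Problem setting.** An *adaptive* environment may choose $r_t$ using $a_1,\dots,a_{t-1}$ and its own randomness. It sees neither $a_t$ nor the learner's state. Regret is evaluated on the realized reward vectors. Exp3.P stores $n$ weights and attains $\widetilde O(\sqrt{nT})$ in this setting (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012).

**Theorem 4.1 (Adaptivity forces a large state).** *Let $T\ge n\ge4$ and $s\ge1$. For every $s$-bit learner there is an adaptive environment in which*
$$\mathbb E\,\mathrm{Reg}_1\ \ge\ \frac1{100}\min\Big\{T,\ n\sqrt{T/s}\Big\}.$$

Hence, if $T>10^4\gamma^2n$, expected regret at most $\gamma\sqrt{nT}$ requires $s\ge n/(10^4\gamma^2)$. This applies to any transformer whose latent context has $s$ bits in total.

**Proof sketch.** One hidden arm has a small advantage, which vanishes for the rest of an epoch once the arm is played. The learner thus gets at most one informative sample per arm per epoch. To combine samples it must pass them through its state, which has only $s/n$ bits per arm. The full proof is in Appendix F.

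## 5 Conclusion

In oblivious environments, minimax bandit learning does not require a weight for every arm. A polylogarithmic number of candidates and counters suffices, and one narrow latent token can hold them. A state of size roughly $n$ becomes necessary when the environment reacts to the learner.

---

## Limitations and Future Work

The logarithmic exponents are large and have not been optimized, and we make no claim of practical efficiency. The algorithm takes $T$ and $k$ as inputs. Theorem 3.3 is a construction and does not show that training finds it. Since the state is a short bit string, the saving comes from the algorithm and does not depend on the token being continuous. The full memory–regret curve for adaptive bandits and the extension to adversarial MDPs remain open.

**Outline of the Appendix**

- Appendix A: related work and the origins of the techniques.
- Appendix B: concentration and the single-level model.
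- Appendices C and D: proofs of Theorem 3.1 and Corollary 3.2.
- Appendix E: proof of Theorem 3.3.
- Appendix F: proof of Theorem 4.1.

## A Related Works

**Memory-bounded online learning.** Peng and Zhang (2023) introduced pools of sampled experts for adversarial losses. They analyzed them by asking when the best expert would survive if it were sampled. Peng and Rubinstein (2023) prune the pool using random members as filters, so that the best expert may have no influence on evictions. Our calls and Lemma C.3 build on both ideas. The new ingredients are the single monotone bar, which bounds both the pool size and the cost of playing the pool, and the ladder of geometric sampling rates.

For bandits, the closest result is that of Braverman et al. (2026). Xu and Zhao (2021) earlier obtained sublinear regret with sublinear memory, at a worse power of $T$. For stochastic rewards, a constant number of words suffices (Liau et al., 2018).

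**Other techniques.** The ladder resembles online boosting (Beygelzimer et al., 2015) and the bootstrapping of Peng and Zhang (2023). Giving up shares at geometric thresholds is a known way to retain part of a running maximum (Dawid et al., 2011). The information bound in Appendix F is Shamir's (2014) hide-and-seek argument, applied to an adaptive environment designed for it.

**Transformers as online learners.** Park et al. (2024) and Park and Ozdaglar (2026) study attention models trained with regret objectives. Mohri et al. (2026) study when next-token predictors have low regret. Our latent interface and ReLU gate come from Anand et al. (2026).

## B Notation and Building Blocks

**Concentration.** We use the Azuma–Hoeffding inequality in the following form. If $\xi_1,\dots,\xi_N$ are adapted and $|\xi_i|\le c$, then with probability at least $1-e^{-\iota}$,
$$\sum_{i=1}^N\big(\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-1}]\big)\le c\sqrt{2N\iota}.\tag{2}$$
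The same bound holds for the negated sum.

**A ratchet on a fixed table.** Appendix C studies one ratchet over $N\le T$ blocks. Fix numbers $\theta_{\tau,c}(a)\in[0,1]$ for every block $\tau$, cell $c$ and symbol $a\in\{0,\dots,n\}$. If $a$ is assigned to cell $c$ of block $\tau$, its recorded bit is a fresh Bernoulli variable with mean $\theta_{\tau,c}(a)$. Define
$$\bar g_\tau(a)=\frac1b\sum_{c=1}^b\big(\theta_{\tau,c}(a)-\theta_{\tau,c}(0)\big).$$
Each symbol's cell is uniform. So, given the history through step 1 of block $\tau$, every arm in the pool has expected gain $\bar g_\tau(a)$.

We use the following notation.

- $W_\tau$ and $g_\tau$ are the arm set and the gains in block $\tau$.
- $w_\tau(a)$ is the total weight of the tickets for $a$ during block $\tau$.
- $B_\tau$ is the bar after block $\tau$, with $B_0=0$.
- $\nu$ is the number of tickets admitted in the $N$ blocks.
- $\Pi(u,v]$ is the sum of the final peaks of the tickets admitted in blocks $u+1,\dots,v$, and $\Pi=\Pi(0,N]$. A ticket's final values are taken at its eviction, or after block $N$ if it survives.

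## C Proofs for the Ratchet

**Lemma C.1 (Pool size).** *The probability of an overflow in the $N$ blocks is at most $N(\iota+1)e^{-\iota}$.*

*Proof.* Fix a block $\tau$ and an integer $\ell\ge0$ with $2^\ell\le\tau$. Consider the cohort of tickets whose age in block $\tau$ would lie in $[2^\ell,2^{\ell+1})$. In each of the $2^\ell$ blocks ending with $\tau$, all its members have already been created. Each member still present is called with probability at least $1/(\iota2^{\ell+1})$.

Let $z=2\iota^2$. In any of these blocks, rank the members present by score after step 4, breaking ties by a fixed rule. If one of the top $z$ is called, at most $z-1$ members survive. So for $z$ members to survive block $\tau$, the top $z$ must escape being called in all $2^\ell$ blocks. Calls are drawn after the scores are known, so this has probability at most
$$\Big(1-\frac1{\iota2^{\ell+1}}\Big)^{z2^\ell}\le e^{-z/(2\iota)}=e^{-\iota}.$$

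There are at most $\iota$ cohorts for each $\tau$. Also, a given block creates at least $\iota$ tickets with probability at most $(nq)^\iota/\iota!\le e^{-\iota}$. Outside all these events, the survivors and the new tickets together number at most $2\iota^3+\iota\le m$. ∎

**Lemma C.2 (Accounting).** *On every run,*
$$\text{(i)}\ \ B_N\le\Pi,\qquad\text{(ii)}\ \sum_\tau\sum_{a\in W_\tau}g_\tau(a)\ge-\nu,\qquad\text{(iii)}\ \sum_\tau\sum_{a\in W_\tau}w_\tau(a)g_\tau(a)\ge\frac{\Pi}{m\iota}-\frac\nu m.$$

*Proof.* When a block opens, every ticket's score is at least the bar, which is at least that ticket's initial score. Gains lie in $\{-1,0,1\}$, so profits are integers and never fall below $-1$.

(i) When the bar rises, it rises to the score of a called ticket. The old bar is at least that ticket's initial score, so the rise is at most its peak. The ticket is then evicted and is never charged again.

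(ii) Suppose a ticket is admitted while an older one for the same arm is present. The new ticket has a smaller score and receives the same gains, so it cannot outlive the older one. The blocks with $a\in W_\tau$ therefore split into disjoint complete lifetimes of tickets for $a$. The gains over each lifetime sum to a final profit, which is at least $-1$.

(iii) Consider share $\ell$ of a ticket with final peak $P$. If $2^\ell\le P$, the share is held through the block in which the profit first equals $2^\ell$, so it collects total gain exactly $2^\ell$. Otherwise it collects the final profit, which is at least $-1$. Since $P$ is an integer below $2^\iota$, we have $\sum_{\ell<\iota:\,2^\ell\le P}2^\ell\ge P$. The ticket's shares thus collect at least $P-\iota$. Divide by $m\iota$ and sum over tickets. ∎

**Lemma C.3 (A better arm produces profit).** *Let $Y=\lceil2\iota/q\rceil$. Fix an arm $a$ and $0\le u<v\le N$. With probability at least $1-2e^{-\iota}$, either an overflow occurs or*
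$$\sum_{\tau=u+1}^v\bar g_\tau(a)\le Y+\sqrt{2(v-u)\iota}+(B_v-B_u)+\Pi(u,v].\tag{3}$$

*Proof.* **An auxiliary process.** Change the ratchet so that it never discards new tickets and generates gains as follows. In every block, whether or not $a\in W_\tau$, give $0$ and $a$ two distinct uniform cells and draw their bits. Then assign $W_\tau\setminus\{a\}$ to the remaining cells by a uniform injection and draw those bits. If these arms do not fit, give them gain zero.

Before the pool first exceeds $m$ tickets they always fit, because $b=m+2$. The restriction of a uniform injection is uniform. So the two processes can be coupled to agree until the first overflow, and it suffices to prove that (3) holds in the auxiliary process with probability at least $1-2e^{-\iota}$.

In that process the gains $g_\tau(a)$ are defined for all $\tau$, are independent, and have means $\bar g_\tau(a)$. By (2), with probability at least $1-e^{-\iota}$,
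$$\sum_{\tau=u+1}^v\bar g_\tau(a)\le\sum_{\tau=u+1}^vg_\tau(a)+\sqrt{2(v-u)\iota}.\tag{4}$$

**Tickets that do not affect the bar.** For every arm and block, draw in advance the creation coin and all call coins of the potential ticket. A ticket is *quiet* if its arm is $a$ and none of its call coins succeeds. A ticket for $a$ is quiet with probability at least
$$1-\sum_{x=1}^T\frac1{\iota x}\ge\frac12.$$
By induction over blocks, deleting all quiet tickets changes neither $W_\tau\setminus\{a\}$, nor any gain, nor the bar.

Let $\mathcal H$ be generated by the randomness for cells and bits, together with the list of all non-quiet tickets, their creation blocks and their call coins. The whole sequence $(g_\tau(a),B_\tau)_{\tau\le N}$ is $\mathcal H$-measurable. Coins belonging to different pairs of arm and block are independent. Hence, given $\mathcal H$, each block that creates no non-quiet ticket for $a$ creates a quiet one with probability at least $q/2$, independently across blocks. It follows that any $\mathcal H$-measurable set of $Y$ blocks creates no ticket for $a$ with conditional probability at most
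$$(1-q/2)^Y\le e^{-\iota}.\tag{5}$$

**Many blocks lead to survival.** For $u\le\tau\le v$ put
$$R_\tau=\sum_{\tau'=u+1}^{\tau}g_{\tau'}(a)-(B_\tau-B_u).$$
This sequence is $\mathcal H$-measurable and integer-valued. It starts at zero and increases by at most one per block.

Suppose $R_v\ge Y$. For $y=0,\dots,Y-1$, let $\tau_y$ be the last $\tau\in[u,v]$ with $R_\tau\le y$. Then $\tau_y<v$, $R_{\tau_y}=y$, and $R_\tau>y$ for all $\tau\in(\tau_y,v]$. In particular, the $Y$ blocks $\tau_y+1$ are distinct. By (5), except with probability $e^{-\iota}$, one of them creates a ticket for $a$.

That ticket starts with score $B_{\tau_y}$. At the eviction step of each block $\tau\in(\tau_y,v]$, its score exceeds the bar by $R_\tau-y>0$. It therefore survives through block $v$, when its profit is
$$R_v-y+(B_v-B_{\tau_y})\ge R_v-Y.$$
Thus $R_v\le Y+\Pi(u,v]$. This also holds trivially when $R_v<Y$. Combining it with (4) gives (3). ∎

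## D Proofs for the Ladder Algorithm

### D.1 Setup

Write $\Lambda=\sqrt{knT}$. We may assume $T\ge b$, since otherwise the regret is less than $b\le4\iota^3$. Then
$$nqT=\Lambda,\qquad k\le\Lambda,\qquad kY\le3\iota\Lambda,\qquad b\le\sqrt{bT\iota}\le2\iota^2\Lambda.\tag{6}$$
Let $\mu_{j,t}=\langle\sigma_{j,t},r_t\rangle$, and let $O_j=\{t:J_t=j\}$ be the rounds owned by level $j$. For a comparator $(a_t^\star)$ with at most $k$ segments, put
$$D_j=\sum_{t=1}^T\big(r_t(a_t^\star)-\mu_{j,t}\big).$$

### D.2 One level

**Lemma D.1.** *There is $E=O(\iota^2\Lambda)$ such that, for each $j\in[K]$, with probability $1-O(\iota nT^2e^{-\iota})$, all comparators satisfy*
$$p_jD_j\le(1-\alpha)p_jD_{j-1}+E,\tag{7}$$
$$\sum_{t\in O_j}\big(r_t(a_t^\star)-r_t(a_t)\big)\le p_jD_{j-1}+E.\tag{8}$$

*Proof.* Put $d_t(a)=r_t(a)-\mu_{j-1,t}\in[-1,1]$.

**Owned rounds are representative.** Both $d_t(a)$ and $\mu_{j,t}-\mu_{j-1,t}$ are determined before $J_t$ is drawn. Apply (2), with both signs, to $\mathbf 1\{J_t=j\}d_t(a)$ for every arm and every interval of rounds. Summing over a comparator's segments and using Cauchy–Schwarz gives
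$$\Big|\sum_{t\in O_j}d_t(a_t^\star)-p_jD_{j-1}\Big|\le\sqrt{2kT\iota}.\tag{9}$$
Applying (2) to $\mathbf 1\{J_t=j\}(\mu_{j,t}-\mu_{j-1,t})$ gives
$$p_j(D_{j-1}-D_j)\ge\sum_{t\in O_j}(\mu_{j,t}-\mu_{j-1,t})-\sqrt{2T\iota}.\tag{10}$$

**Reduction to a fixed table.** For the remaining events, condition on the entire owner sequence and on all randomness used by levels below $j$. The environment is oblivious, and those levels use only their own rounds. So this fixes every $\sigma_{j-1,t}$ and reveals nothing about the randomness of level $j$.

It also fixes the level's complete blocks $I_1,\dots,I_N\subseteq O_j$, where $N\le T/b$. Fewer than $b$ owned rounds lie outside them. Level $j$ is now a ratchet on a fixed table. If round $t$ is cell $c$ of $I_\tau$, the entries are $\theta_{\tau,c}(a)=r_t(a)$ and $\theta_{\tau,c}(0)=\mu_{j-1,t}$. Hence
$$b\,\bar g_\tau(a)=\sum_{t\in I_\tau}d_t(a).$$

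By Lemmas C.1 and C.3, we may assume that no overflow occurs and that (3) holds for all $a,u,v$. The count $\nu$ is dominated by a binomial variable of mean at most $\Lambda$, so $\mathbb Ee^\nu\le e^{2\Lambda}$. Thus $\nu\le2\Lambda+\iota$ except with probability $e^{-\iota}$.

**Regret of the reference forces large peaks.** The owned rounds in each comparator segment consist of consecutive complete blocks and at most $2b$ other rounds. Apply (3) to the complete blocks of each segment. These block intervals are disjoint and the bar is nondecreasing, so
$$\sum_{t\in O_j}d_t(a_t^\star)\le2kb+b\big(kY+\sqrt{2kN\iota}+B_N+\Pi\big).$$
Using Lemma C.2(i), (6) and (9),
$$p_jD_{j-1}\le2b\Pi+O(b\iota\Lambda).\tag{11}$$

**Large peaks improve the reference.** For $t\in I_\tau$ we have $\mu_{j,t}-\mu_{j-1,t}=\sum_aw_\tau(a)d_t(a)$. Therefore
$$\sum_{t\in O_j}(\mu_{j,t}-\mu_{j-1,t})\ge b\sum_\tau\sum_aw_\tau(a)\bar g_\tau(a)-b.$$
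The weights are fixed before the block's injection is drawn, and they sum to at most one. By (2) and Lemma C.2(iii), the right side is at least
$$\frac{b\Pi}{m\iota}-\frac{b\nu}m-b\sqrt{2N\iota}-b\ \ge\ 2\alpha b\Pi-O(\iota^2\Lambda).$$
Combine this with (10) and (11). Since $\alpha b\iota\le1$,
$$p_j(D_{j-1}-D_j)\ge\alpha p_jD_{j-1}-O(\iota^2\Lambda).$$
This is (7). No assumption on the sign of $D_{j-1}$ was used.

**Actual play nearly matches the reference.** Define
$$\xi_\tau=\sum_{a\in W_\tau}g_\tau(a)-\sum_{t\in I_\tau}d_t(a_t),$$
and condition on the level's history through step 1 of block $\tau$. Each $a\in W_\tau$ is played in a uniform cell, so it contributes mean $\bar g_\tau(a)$ to both sums. In every other cell $a_t\sim\sigma_{j-1,t}$, so $d_t(a_t)$ has mean zero. Thus $\xi_\tau$ has conditional mean zero, and $|\xi_\tau|\le2b$. By (2) and Lemma C.2(ii),
$$\sum_{t\in O_j}d_t(a_t)\ge-\nu-2b\sqrt{2N\iota}-b\ge-O(\iota^2\Lambda).$$
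Together with (9), this proves (8).

The failure probabilities sum to $O(\iota nT^2e^{-\iota})$, and none of the events depends on the comparator. ∎

### D.3 Proof of Theorem 3.1

Since $K=6\iota^5$, a large enough $C_0$ makes (7) and (8) hold at all levels with probability at least $1-\delta$. Fix any comparator on this event.

Put $p_0=(1-\alpha)p_1$. Then $p_0=(1-\alpha)^Kp_K\le e^{-\iota}\le1/T$, so $p_0D_0\le1$. Inequality (7) reads $p_jD_j\le p_{j-1}D_{j-1}+E$, which gives $p_jD_j\le1+KE$ for all $0\le j\le K$. Consequently,
$$p_jD_{j-1}=\frac{p_{j-1}D_{j-1}}{1-\alpha}\le2(1+KE).$$
The sets $O_j$ partition the rounds. Summing (8) over $j$ yields
$$\mathrm{Reg}_k\le K\big(2(1+KE)+E\big)=O(\iota^{12}\Lambda).$$

Each level stores its bar, a cell counter, the cell assignment, the recorded bits, and five integers per ticket: arm, age, score, profit and peak. This is $O(m)$ integers of $O(\iota)$ bits. The total is $O(Km\iota)=O(\iota^9)$ bits on every run. ∎

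### D.4 Proof of Corollary 3.2

Split the arms into $h=\min\{\kappa,\lfloor s/(C\iota^9)\rfloor\}$ nonempty groups of size at most $2n/h$. In each group run a ladder with $k=1$ and failure probability $\delta/(2n)$, using one observation per round. A singleton group always proposes its only arm.

The rewards of all $h$ proposals are observed, so multiplicative weights can choose which proposal to play. It stores one cumulative reward per group, rounding each reward to a multiple of $1/T$. With probability at least $1-\delta/2$, its regret to the best proposal sequence is $O(\sqrt{T\iota})$. Its choices do not affect the ladders, and the ladder containing the best arm has regret $\widetilde O(\sqrt{nT/h})$. The memory is $O(h\iota^9)\le s$ for large $C$. ∎

## E Proof for the Transformer Construction

**Exact integer operations.** For integers $x,y$, a bit $e$, and $M\ge|x|$,
$$\mathbf 1\{x\ge y\}=\mathrm{ReLU}(x-y+1)-\mathrm{ReLU}(x-y),$$
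$$ex=\mathrm{ReLU}\big(x-M(1-e)\big)-\mathrm{ReLU}\big(-x-M(1-e)\big).$$
Sums of any length are linear. These identities therefore give constant-depth ReLU networks, of width polynomial in the list length, for:

- Boolean operations, equality tests and conditional assignments;
- a lookup in a list, computed as $\sum_i\mathbf 1\{x=i\}y_i$;
- the maximum of a list, by comparing all pairs and selecting the first maximal entry.

All values below are bounded by a fixed $M=2^{O(\iota)}$.

**The latent token.** For each level, store an open flag, a cell counter, the bar, a permutation $\pi$ of $[b]$, $m+1$ recorded bits, and $m$ ticket slots with occupancy flags. All entries are initially zero. There are $O(Km)=O(\iota^8)$ of them.

**The random token.** It contains the owner $J_t$ and, independently for each level:

1. the first $m+1$ elements, padded with zeros, of a random set that contains each arm independently with probability $q$;
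2. a uniform permutation of $[b]$;
3. independent integers $V_1,\dots,V_m\in\{0,\dots,T\}$ with $\Pr(V_i\ge x)=1/(\iota x)$ for $x\in[T]$;
4. a uniform slot in $[m]$ and a uniform threshold in $\{2^0,\dots,2^{\iota-1}\}$.

**Opening blocks.** A closed level compares its number of new arms with its number of free slots. If they fit, each free slot finds its rank by a prefix sum and looks up the new arm of that rank, if there is one. The level stores the supplied permutation as $\pi$. Call an occupied slot a *leader* if no earlier occupied slot has the same arm. Leader $i$ gets cell $\pi(i)$, and the reference gets cell $\pi(m+1)$. This is a uniform injection.

**Choosing the action.** A level *fires* if its sampled slot is occupied by a ticket whose peak is below the sampled threshold. By (1), ticket $i$ causes this with probability $w_i$. Take the sampled arm of the highest firing level below $J_t$, or arm 1 if there is none. This arm has law $\sigma_{J_t-1,t}$. If the owner's next cell belongs to a leader, play that leader's arm instead.

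**Updating.** The owner records the reward if the cell is assigned, and advances its counter. At the last cell, every occupied slot looks up its leader's bit and updates its score, profit and peak. Slot $i$ is called if $V_i$ is at least its age. One maximum gives the new bar, and parallel comparisons give the evictions. The ages, counter and open flag are then updated.

Each stage composes a fixed number of the integer operations, in parallel over levels and slots. So there are constant-depth ReLU networks of width $\mathrm{poly}(\iota)$ for the two maps
$$(z_t,\omega_t)\mapsto a_t,\qquad(z_t,\omega_t,y_t)\mapsto z_{t+1}-z_t.$$

**Proof of Theorem 3.3.** Embed $z_t$, $\omega_t$ and $y_t$ in disjoint coordinates, which are zero at all other tokens. Give the first layer two heads with zero query matrices, so that both attend uniformly to the visible positions. They copy these coordinates into two separate buffers, scaled by 3 and by 5. The first buffer at position 3 then holds exactly $(z_t,\omega_t)$, and the second buffer at position 5 holds exactly $(z_t,\omega_t,y_t)$.

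Set all later attention outputs to zero. The MLPs evaluate the two networks on their respective buffers, writing each intermediate result into fresh coordinates. Read the index $a_t$ at position 3, which precedes the reward. Let $\mathbf W_{\rm ctx}$ copy $z_{t+1}-z_t$ from position 5 into the state coordinates. By induction, the latent token holds the ladder's state in every round. ∎

## F Proof of the Adaptive Lower Bound

**The environment.** Let
$$L=\lfloor n/4\rfloor,\qquad Q=\lfloor T/L\rfloor,\qquad\Delta=\min\Big\{\frac14,\ \frac18\sqrt{\frac n{sQ}}\Big\}.$$
Divide the first $LQ$ rounds into $Q$ epochs of length $L$. All later rewards equal $1/2$.

Under $P_a$, for $a\in[n]$, each epoch draws a fresh vector $X\in\{0,1\}^n$ of independent bits. The bit $X_a$ has mean $1/2+\Delta$, and the others are fair. Under $P_0$ all bits are fair. Each arm $i$ pays $X_i$ up to and including its first play in the epoch, and pays $1/2$ for the rest of the epoch. This rule uses only past actions.

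**Regret accrues while the hidden arm is unplayed.** Fix a round $t$ in an epoch. The events "arm $i$ has not been played earlier in the epoch" and "arm $i$ is first played at $t$" are independent of $X_i$. Hence
$$\mathbb E_a\big[r_t(a)-r_t(a_t)\big]=\Delta\,P_a(a\text{ is not played in this epoch through round }t).$$
Let $F_{e,a}$ be the event that $a$ is not played in epoch $e$. Summing over rounds,
$$\mathbb E_a\mathrm{Reg}_1\ge\Delta L\sum_{e=1}^QP_a(F_{e,a}).\tag{12}$$

**The state carries little information.** Let $Z_e$ be the learner's state after epoch $e$, and condition on $Z_{e-1}$. The channel from $X$ to $Z_e$ is the same under all hypotheses. Put $\eta_a=\mathbb E_0[2X_a-1\mid Z_e]$, which has mean zero under $P_0$. The likelihood ratio of $Z_e$ under $P_a$ relative to $P_0$ is $1+2\Delta\eta_a$.

Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the conditional laws of $Z_e$ satisfy
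$$\mathrm{KL}(P_0\,\|\,P_a)\le4\Delta^2\,\mathbb E_0\eta_a^2\le8\Delta^2I_0(X_a;Z_e).$$
Here $I_0$ is mutual information under $P_0$, in nats, and the last step is Pinsker's inequality. The bits of $X$ are independent, so
$$\sum_aI_0(X_a;Z_e)\le I_0(X;Z_e)\le s.$$
By the chain rule, the divergences $\mathrm{KL}(P_0\|P_a)$ between the laws of $(Z_1,\dots,Z_Q)$ sum over $a$ to at most $8\Delta^2sQ$. Let $\mathrm{TV}_a$ be the corresponding total variation distances. Pinsker's and Jensen's inequalities give
$$\frac1n\sum_a\mathrm{TV}_a\le2\Delta\sqrt{sQ/n}\le\frac14.$$

**Proof of Theorem 4.1.** Given $Z_{e-1}$, the event $F_{e,a}$ has the same probability under $P_a$ and $P_0$, because $X_a$ is unseen until $a$ is played. Thus $P_a(F_{e,a})\ge P_0(F_{e,a})-\mathrm{TV}_a$. At most $n/4$ arms are played in an epoch, so
$$\frac1n\sum_aP_a(F_{e,a})\ge\frac34-\frac14=\frac12.$$
By (12), some $a$ satisfies $\mathbb E_a\mathrm{Reg}_1\ge\Delta LQ/2\ge\Delta T/4$. Finally, $L\ge n/8$ gives $Q\le8T/n$, so $\Delta\ge\min\{1/4,\ n/(23\sqrt{sT})\}$. Therefore
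$$\mathbb E_a\mathrm{Reg}_1\ge\min\Big\{\frac T{16},\ \frac n{92}\sqrt{\frac Ts}\Big\},$$
which implies the stated bound. ∎
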